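# With Rare Inspectors, a Window of Exploration Rates Sets Crime in the Inspection Game to Gain over Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the Nash equilibrium of the Inspection Game the crime rate is $k/r$, the ratio of inspection cost to inspection reward, whatever the crime gain $g$ and the penalty $p$. Ishikawa and Fontanari found that, under imitation in finite populations, the penalty does affect the probability that crime dies out. We ask what happens when no strategy can die out for good, because players occasionally switch at random. We study the stationary state of their model with $N$ citizens, $M$ inspectors ($2\le M\le N$) and an unbiased exploration probability $\mu$, as $N\to\infty$ and $\mu\to0$ at fixed payoffs. The mean crime rate tends to $1/2$ if $\mu N\ln N\to0$. It tends to $k/r$ if $\mu(N+M\ln M)\to\infty$ and $M\to\infty$. In between, if $\mu N\ln N\to\infty$ and $\mu(N+M\ln M)\to0$, it tends to $g/p$. This window exists exactly when $M/N\to0$, and inside it the classical paradox is reversed: crime depends on the citizens' payoffs alone. Assuming $\mu M\ln M\to0$, we also derive explicit limits at both edges of the window and prove that they decrease strictly with the penalty.

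## 1 Introduction

The economic theory of crime rests on the idea that offences become rarer when they are punished more severely [1]. Tsebelis [2] objected that enforcers also respond to incentives. In the Inspection Game, his model of this interaction, a heavier penalty reduces inspection and leaves crime unchanged. Replacing rational players by the replicator equations does not help, since crime then oscillates with a time average equal to its Nash value [3]. The penalty does matter when players respond noisily to payoffs [4], but that effect vanishes with the noise.

Ishikawa and Fontanari [5] approached the paradox through demographic fluctuations. In their model, finite populations of citizens and inspectors imitate successful peers until each population uses a single strategy. Their simulations show that the probability of ending without crime depends on the penalty. They also argue that this dependence disappears when there are very few inspectors per citizen.

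Absorption is permanent, however, only if nobody ever tries a strategy that is not in use. Once players explore [6], crime always returns, and the natural quantity is again the one in Tsebelis's paradox, the long-run crime rate. Does it depend on the penalty when exploration is rare?

The standard tool for such questions lets the exploration probability $\mu$ vanish at fixed population sizes [7], and it has been extended to asymmetric games [8]. In the present model it gives a crime rate of $1/2$ for all payoffs. The scale $\mu\sim1/(N\ln N)$ is known to limit this approximation for a single population [9]. For rock–paper–scissors, Yang, Rogers and Dawes [10] found by asymptotics and simulation that the same scale separates slow stochastic cycling from nearly deterministic cycling. These works suggest two regimes, with crime rates $1/2$ and $k/r$, and the penalty is irrelevant in both.

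We prove that unequal population sizes create a third regime, which to our knowledge has not been described before. First, when inspectors are rare there is a range of exploration rates in which the crime rate tends to $g/p$, the value that equilibrium theory assigns to the *inspection* rate. Second, we determine the order of magnitude of both ends of this range, provided the number of inspectors diverges. Third, when $\mu M\ln M\to0$ we compute the crossovers at both ends and show that a higher penalty lowers crime throughout them.

Section 2 recalls the game and Sec. 3 adds exploration to the imitation dynamics. Section 4 lists the transition rates. The results are stated and explained in Sec. 5 and proved in Sec. 6, using a bound on the stationary distribution that is established in Appendix A. Section 7 discusses their scope.

## 2 The Inspection Game

A citizen who commits a crime gains $g$ and pays $p$ if inspected. An inspector who inspects pays $k$ and earns $r$ if the citizen is a criminal. The payoffs to the citizen and to the inspector are

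$$
\begin{array}{lcc}
&\text{Inspect}&\text{Not Inspect}\\
\text{Crime}&(g-p,\;r-k)&(g,\;0)\\
\text{No Crime}&(0,\;-k)&(0,\;0)
\end{array}
$$

We fix $p>g>0$ and $r>k>0$, and write $h=p-g$ for the net loss of a punished criminal. In the unique Nash equilibrium, crime has probability $x^*=k/r$ and inspection has probability $y^*=g/p$.

## 3 Imitation dynamics with exploration

Among $N$ citizens, $X=Nx$ are criminals. Among $M$ inspectors, $Y=My$ inspect. We put $\alpha=M/N$.

The imitation step is that of [5]. A random focal citizen plays a random focal inspector. A different random citizen and a different random inspector, the models, also play each other. Each focal player copies the model of her own population, independently, with probability equal to the positive part of the model's payoff advantage divided by

$$\Delta=\max(g,h,k,r-k).$$

We add exploration as follows. At each time step, with probability $\mu$ a random citizen switches strategy, and with probability $\mu$ a random inspector does. With the remaining probability $1-2\mu$ an imitation step takes place. Exploration thus ignores payoffs and favours no strategy.

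For $0<\mu<1/2$ the chain is irreducible. We denote its stationary distribution by $\pi$ and stationary averages by $\langle\cdot\rangle$. The long-run crime rate is $\langle x\rangle$. All limits are taken along sequences with

$$N\to\infty,\qquad 2\le M\le N,\qquad \mu\to0 .$$

In the proofs we pass to subsequences freely and take $N$ large. The letters $C$ and $c$ denote positive constants independent of $N$.

## 4 Birth-death process

Number the strategies modulo 4 so that each is the best reply to the preceding one: No Crime (1), Not Inspect (2), Crime (3), Inspect (4). Define

$$(n_j)=(N-X,\,M-Y,\,X,\,Y),\qquad (N_j)=(N,M,N,M),\qquad (b_j)=(h,\,k,\,g,\,r-k),$$

together with $z_j=n_j/N_j$ and $\alpha_j=(N_j-1)/N$. *Move $j$* turns a player of strategy $j+2$ into a player of strategy $j$.

Multiplying all one-step probabilities by $N\Delta/(1-2\mu)$ gives a continuous-time chain with the same stationary distribution. Call its generator $\mathcal L$. Summing the transition probabilities in Appendix A of [5] shows that move $j$ occurs by imitation at rate

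$$q_j=\frac{b_j}{\alpha_j}\,n_j\,z_{j+2}\,z_{j-1}.\tag{1}$$

It also occurs by exploration at rate $\theta z_{j+2}$, where

$$\theta=\frac{\mu N\Delta}{1-2\mu}.$$

Moves 2 and 3 can occur in the same imitation step. This *joint jump* is already counted in $q_2$ and $q_3$, and its rate is

$$q_*=\frac{gk}{\Delta}\,\frac{n_1n_2n_3n_4}{(N-1)M(M-1)}\le CNz_1z_2z_3z_4.\tag{2}$$

The payoff advantage of strategy $j$ is $\gamma_j=b_jz_{j-1}-b_{j+2}z_{j+1}$. Explicitly, $\gamma_3=-\gamma_1=g-py$ and $\gamma_4=-\gamma_2=rx-k$. Direct calculation gives

$$q_j-q_{j+2}=\frac{n_jz_{j+2}\gamma_j}{\alpha_j},\qquad \sum_jb_{j-1}z_{j+2}\gamma_j=0 .\tag{3}$$

The second identity expresses the conservation law of the replicator equations.

Let $\mathcal L_{\rm im}$ be the imitation part of $\mathcal L$. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$, for every $K\ge2$ we have

$$\alpha_j\,\mathcal L_{\rm im}\ln(n_j+K)=z_{j+2}\,\frac{n_j}{n_j+K}\,\bigl(\gamma_j+O(1/K)\bigr),\tag{4}$$

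with an error constant independent of $K$.

Now put $v(Y)=\ln[(Y+K)/(M-Y+K)]$, so that $|v|\le\ln M$. Subtracting (4) for $j=2$ from (4) for $j=4$ shows that, for each $\delta>0$, there are $K$ and $c_\delta>0$ such that

$$\alpha\,\operatorname{sgn}(x-x^*)\,\mathcal L_{\rm im}v\ge c_\delta\qquad\text{if }0<Y<M\text{ and }|x-x^*|\ge\delta.\tag{5}$$

Finally, define the centred log-odds of crime,

$$s=\ln\frac{(r-k)x}{k(1-x)}\in[-\infty,\infty].$$

If $X$ is held fixed and exploration is switched off, $Y$ is a birth-death process with $q_2/q_4=e^{-s}$. It reaches $M$ before $0$ with probability

$$P(X,Y)=\frac{\sum_{l=0}^{Y-1}e^{-ls}}{\sum_{l=0}^{M-1}e^{-ls}},$$

understood as a limit at $s=\pm\infty$. This probability is nondecreasing in $X$. Moreover $P(X,1)=\rho_M(s)$ and $1-P(X,M-1)=\rho_M(-s)$, where

$$\rho_M(s)=\Bigl(\sum_{l=0}^{M-1}e^{-ls}\Bigr)^{-1},\qquad 1-e^{-s}\le\rho_M(s)\le e^{s}.\tag{6}$$

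We also write $\rho_\infty(s)=\max(0,1-e^{-s})$.

## 5 Long-run crime rate

**Theorem 1.** *Let $N\to\infty$, $2\le M\le N$ and $\mu\to0$.*

1. *If $\mu N\ln N\to0$, then $(\langle x\rangle,\langle y\rangle)\to(1/2,\,1/2)$.*
2. *If $\mu N\ln N\to\infty$ and $\mu(N+M\ln M)\to0$, then $(\langle x\rangle,\langle y\rangle)\to(g/p,\,g/p)$. More precisely, $(x,y)$ converges in law to a pair of independent Bernoulli variables of mean $g/p$.*
3. *If $\mu(N+M\ln M)\to\infty$ and $M\to\infty$, then $(\langle x\rangle,\langle y\rangle)\to(k/r,\,g/p)$.*

Exploration rates of the second kind exist if and only if $M\ln M=o(N\ln N)$, that is, if and only if $M/N\to0$.

The following heuristic explains the value $g/p$. A small inspector population is almost always unanimous. The log-odds $s$ rises at speed $g$ while nobody inspects and falls at speed $h$ while everybody does. After $s$ becomes positive, a time of mean $1/\theta$ passes before an inspector tries inspecting and is copied by the others. Undoing the rise then takes $g/h$ times as long. A crime wave therefore lasts $p/(h\theta)$ on average, and a lawful spell lasts $p/(g\theta)$. Waves occupy the fraction $g/p$ of the time, and $x$ is close to $1$ during most of each wave.

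The condition $\mu N\ln N\to\infty$ makes a typical wave turn back before it has converted every citizen. The hard part of the proof is to exclude long stays near the closed orbits of the replicator equations, on which the crime rate averages to $k/r$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\mu M\ln M\to0$.*

1. *If $\mu N\Delta\ln N\to\ell\in(0,\infty)$, then*
$$\langle x\rangle\to\frac{W(g,h)}{W(g,h)+W(h,g)},\qquad W(g,h)=1+e^{-\ell/g}+\frac gh\bigl(1-e^{-\ell/g}\bigr).\tag{7}$$
2. *If $\mu N\Delta\to\theta_0\in(0,\infty)$ and $M\to M_0\in\{2,3,\dots,\infty\}$, then $s$ converges in law to the distribution with density proportional to*
$$\exp\Bigl[-\frac{\theta_0}{g}I(s)-\frac{\theta_0}{h}I(-s)\Bigr],\qquad I(s)=\int_0^s\rho_{M_0}(t)\,dt.\tag{8}$$
*Hence $\langle x\rangle$ tends to the mean of $ke^s/(r-k+ke^s)$ under this density.*

The density (8) is that of a particle whose velocity flips at a position-dependent rate, known as a telegraph or zig-zag process [11, 12].

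**Corollary 3.** *Fix $g$, $k$, $r$ and the sequences $M$ and $\mu$. In both cases of Theorem 2, the limiting crime rate is a strictly decreasing function of $p$.*

*Proof.* Put $(u,u')=(\ell/g,\ell/h)$ in the first case and $(u,u')=(\theta_0/g,\theta_0/h)$ in the second. As $p$ grows, $\Delta/g$ does not decrease and $\Delta/h$ does not increase. So $u$ does not decrease and $u'$ does not increase, and at least one of them changes because $u/u'=h/g$. It suffices to show that the limit decreases strictly in $u$ and increases strictly in $u'$.

In the first case $W(g,h)=1+e^{-u}+u'(1-e^{-u})/u$ decreases in $u$ and increases in $u'$, while $W(h,g)$ does the opposite. In the second case the two partial derivatives are $-\mathrm{Cov}(x,I(s))<0$ and $-\mathrm{Cov}(x,I(-s))>0$. These signs hold because $x$ is strictly increasing in $s$, while $I$ is nondecreasing and not constant. ∎

## 6 Finite population analysis

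In Secs. 6.1–6.3 we assume that

$$\theta\text{ is bounded},\qquad \eta:=\theta\alpha\ln M\to0.\tag{9}$$

This covers Theorem 2 and the first two parts of Theorem 1. Throughout we use the stationarity identity $\langle\mathcal LF\rangle=0$, valid for every function $F$.

### 6.1 Inspectors are almost always unanimous

For $0<X<N$ and $0<Y<M$ define

$$\omega(X)=\frac{\theta}{Nx(1-x)},\qquad \tilde\omega(Y)=\frac{\theta\alpha}{My(1-y)}.$$

Set $\omega=1$ at $X=0,N$ and $\tilde\omega=1$ at $Y=0,M$. Note that $\sum_{0<Y<M}\tilde\omega(Y)\le C\eta$.

**Lemma 4.** *Under (9), $\pi(X,Y)\le C\,\omega(X)\,\tilde\omega(Y)$ for all states.*

The proof is in Appendix A.

Regard the joint jump as a change of $Y$ followed by a change of $X$. This splits $\mathcal LF=\mathcal L_YF+\mathcal L_XF$, where $\mathcal L_Y$ is the generator of $Y$ at fixed $X$ and $\mathcal L_X$ collects the increments in the $X$ direction. The citizen count changes at rate at most $CNx(1-x)+\theta$. By Lemma 4, the stationary flux of such changes out of $(X,Y)$ is therefore at most $C\theta\tilde\omega(Y)$. If $F(\cdot,Y)$ has total variation at most $T$ for every $Y$, it follows that

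$$\sum_X\pi(X,Y)\,|\mathcal L_XF(X,Y)|\le C\,T\,\theta\,\tilde\omega(Y).\tag{10}$$

Fix $\delta<\frac12\min(x^*,1-x^*)$ and take

$$F=\alpha\,v(Y)\operatorname{sgn}(x-x^*)\,\mathbf 1\{|x-x^*|\ge\delta\}.$$

Here $T\le2\alpha\ln M$, so (10) gives $|\langle\mathcal L_XF\rangle|\le C\eta$. Exploration by inspectors contributes $O(\theta\alpha)=O(\eta)$ to $\langle\mathcal L_YF\rangle$. Stationarity and (5) then yield $\pi(0<Y<M,\ |x-x^*|\ge\delta)\le C\eta$. For $|x-x^*|<\delta$ the same bound follows by summing Lemma 4. Hence

$$\pi(0<Y<M)\le C\eta .\tag{11}$$

### 6.2 Flux balance

Write $\pi_0(X)=\pi(X,0)$ and $\pi_1(X)=\pi(X,M)$. Let $\theta J_0(X)$ be the net stationary flux from $(X,0)$ to $(X+1,0)$, and $\theta J_1(X)$ the net flux from $(X+1,M)$ to $(X,M)$. With $x_+=(X+1)/N$,

$$
\begin{aligned}
J_0(X)&=\pi_0(X)\Bigl[\frac{gNx(1-x)}{\alpha_1\theta}+1-x\Bigr]-\pi_0(X+1)\,x_+,\\
J_1(X)&=\pi_1(X+1)\Bigl[\frac{hNx_+(1-x_+)}{\alpha_1\theta}+x_+\Bigr]-\pi_1(X)\,(1-x).
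\end{aligned}\tag{12}
$$

For $-1\le X<N$ define

$$D(X)=\sum_{X'>X}\bigl[\pi_0(X')\rho_M(s')-\pi_1(X')\rho_M(-s')\bigr],$$

where $s'$ is the value of $s$ at $X'$.

Apply stationarity to the functions $\mathbf 1\{X'>X\}(1-P(X',Y))$ and $\mathbf 1\{X'>X\}P(X',Y)$ of $(X',Y)$. Both have total variation at most $2$ in $X'$. On states with $0<Y<M$ there are three contributions:

- Imitation by inspectors contributes zero, by the definition of $P$.
- Exploration by inspectors contributes $O(\theta\eta)$, by (11).
- The operator $\mathcal L_X$ contributes $O(\theta\eta)$, by (10).

The states with $Y\in\{0,M\}$ contribute $\theta(J_0-D)$ for the first function and $\theta(D-J_1)$ for the second. For $X=-1$ the flux terms are absent. Thus, uniformly in $0\le X<N$,

$$J_0(X)=D(X)+O(\eta),\qquad J_1(X)=D(X)+O(\eta),\qquad D(-1)=O(\eta).\tag{13}$$

By Lemma 4, $|D(X)-D(X-1)|\le C\omega(X)$. Combining (12), (13) and Lemma 4 gives, uniformly for $2\le X\le N-2$,

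$$
\begin{aligned}
g\,\pi_0(X)&=\omega(X)\bigl[D(X)+o(1)+O(\omega(X))\bigr],\\
h\,\pi_1(X)&=\omega(X)\bigl[D(X)+o(1)+O(\omega(X))\bigr].
\end{aligned}\tag{14}
$$

At the corners, the definition of $D$ gives $D(N-1)=\pi_0(N)$ and $D(-1)=D(0)-\pi_1(0)$. Equation (12) gives $J_1(N-1)=\pi_1(N)+O(1/N)$ and $J_0(0)=\pi_0(0)+O(1/N)$. Therefore

$$\pi_i(N)=D(N-1)+o(1),\qquad \pi_i(0)=D(0)+o(1)\qquad(i=0,1).\tag{15}$$

### 6.3 The large population limit

If $\theta\ln N\to0$, Lemma 4 shows that the states with $0<X<N$ have vanishing mass. Then $D(0)-D(N-1)\to0$, and by (11) and (15) each corner has mass tending to $1/4$. This proves the first part of Theorem 1.

Now let $\theta\ln N\to\ell\in(0,\infty]$. We treat two situations together: either $\theta\to0$, or $\theta\to\theta_0>0$ and $M\to M_0$. Use the coordinate $\zeta=\theta s$. For $1\le X\le N-2$,

$$\zeta(X+1)-\zeta(X)=\omega(X)\Bigl[1+O\Bigl(\frac1X+\frac1{N-X}\Bigr)\Bigr].$$

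So on bounded sets of $\zeta$, the weights $\omega(X)$ placed at $\zeta(X)$, for $0<X<N$, tend to zero individually and converge together to Lebesgue measure on $(-\ell,\ell)$.

Since $|D|\le1$ and its increments are $O(\omega)$, along a subsequence $D$ converges locally uniformly to a Lipschitz function $d(\zeta)$. If $\ell$ is finite the convergence includes the endpoints. By (14), $\pi_0$ and $\pi_1$ have limiting densities $d/g$ and $d/h$. Substituting these in the increments of $D$ gives

$$d'(\zeta)=-d(\zeta)\Bigl[\frac{\bar\rho(\zeta)}{g}-\frac{\bar\rho(-\zeta)}{h}\Bigr]\quad\text{a.e.}\tag{16}$$

Here $\bar\rho(\zeta)=\lim\rho_M(\zeta/\theta)$. By (6) it equals $\mathbf 1\{\zeta>0\}$ when $\theta\to0$, and it equals $\rho_{M_0}(\zeta/\theta_0)$ otherwise.

When $\ell=\infty$ we must check that no mass escapes to infinity. Equation (16) shows that $d(\zeta)\to0$ as $|\zeta|\to\infty$. For $R>0$ let $X_R$ be the last $X$ with $\zeta(X)\le R$. By (6),

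$$\sum_{X>X_R}\pi_0(X)\le D(X_R)+e^{-R/\theta}.$$

For $X_R\le X\le N-2$, equating the total stationary fluxes from $X$ to $X+1$ and back gives

$$\pi_1(X+1)\le C\sum_{Y<M}\pi(X,Y)+\frac CN\sum_Y\pi(X,Y).$$

Also $\pi_1(N)=\pi_0(N)+o(1)$ by (15). Together with (11), these estimates give

$$\limsup\pi(\zeta>R)\le C\bigl(d(R)+e^{-R/\sup\theta}\bigr),$$

which vanishes as $R\to\infty$. The left tail is treated in the same way after the relabelling $j\to j+2$, which replaces $D(X)$ by $D(X)-D(-1)$.

Normalization now fixes $d(0)$, so the limit does not depend on the subsequence. If $\theta\to\theta_0>0$, the solution of (16) is (8), which proves the second part of Theorem 2.

If $\theta\to0$, then $d(\zeta)=d(0)e^{-\zeta/g}$ for $\zeta>0$ and $d(\zeta)=d(0)e^{\zeta/h}$ for $\zeta<0$. Moreover $x\to1$ for $\zeta>0$ and $x\to0$ for $\zeta<0$. Integrating the two densities and adding the corner masses (15), we find that $(x,y)$ converges to the four corners with weights proportional to

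$$
\begin{aligned}
(1,0)&:\ 1, &\qquad (1,1)&:\ \frac gh\bigl(1-e^{-\ell/g}\bigr)+e^{-\ell/g},\\
(0,1)&:\ 1, &\qquad (0,0)&:\ \frac hg\bigl(1-e^{-\ell/h}\bigr)+e^{-\ell/h}.
\end{aligned}
$$

For finite $\ell$ this gives (7). For $\ell=\infty$ the weights are proportional to $gh$, $g^2$, $gh$ and $h^2$, which proves the second part of Theorem 1. ∎

### 6.4 Return to the Nash equilibrium

We now drop (9) and assume that $\theta(1+\alpha\ln M)\to\infty$ and $M\to\infty$. We use the familiar principle that vanishing regret in a rescaled zero-sum game forces average play to equilibrium (see, e.g., [13]).

Put $G_j=\langle z_{j+2}\gamma_j\rangle$. By (3), $\sum_jb_{j-1}G_j=0$. If $\limsup G_j\le0$ for every $j$, then all $G_j$ tend to zero. Since

$$G_4-G_2=r\langle x\rangle-k,\qquad G_3-G_1=g-p\langle y\rangle,$$

this will prove the third part of Theorem 1.

Stationarity applied to $\ln(n_j+K)$, together with (4), gives

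$$G_j\le\Bigl\langle z_{j+2}\,\frac{K\gamma_j-\alpha_j\theta/2}{n_j+K}\Bigr\rangle+\frac CK+\frac{2\theta}{N},$$

with $C$ independent of $K$. The last term tends to zero because $\mu\to0$. If $\alpha_j\theta\to\infty$, letting $N\to\infty$ and then $K\to\infty$ finishes the proof for this $j$. We may thus assume that $\alpha_j\theta$ is bounded. It then suffices to show that

$$\pi(n_j\le n,\ \gamma_j\ge2\delta)\to0\qquad\text{for all fixed }n\text{ and }\delta>0.\tag{17}$$

The advantage $\gamma_j$ is an increasing affine function of $z_{j-1}$. Let $\chi(z_{j-1})$ be smooth and nondecreasing, equal to $0$ where $\gamma_j\le\delta$ and to $1$ where $\gamma_j\ge2\delta$. Choose $\lambda<1$ so close to $1$ that $q_j\ge q_{j+2}/\lambda$ wherever $\gamma_j\ge\delta$. Imitation then does not increase $\lambda^{n_j}$ on average on the support of $\chi$. Since $n\lambda^n$ is bounded, adding exploration gives

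$$\chi\,\mathcal L\lambda^{n_j}\le-(1-\lambda)\,\theta\,\chi\lambda^{n_j}+C\theta/N_j.\tag{18}$$

We show that $\langle\chi\lambda^{n_j}\rangle\to0$, which implies (17).

*Case $\theta\to\infty$.* Here $j\in\{2,4\}$, so $\chi$ is a function of $x$ and $|\mathcal L_X(\chi\lambda^{n_j})|\le C$. Stationarity and (18) give $\langle\chi\lambda^{n_j}\rangle\le C/\theta+C/M\to0$.

*Case $\theta$ bounded.* Here $\theta\alpha\ln M\to\infty$, so both $\alpha$ and $\theta$ eventually exceed $1/\ln N$. Put

$$\psi(n)=\max\Bigl(0,\,1-\frac{2\ln(n+1)}{\ln N}\Bigr),\qquad \varphi=\psi(n_j)-\lambda^{n_j}.$$

Then $\varphi\ge0$ for $n_j\le N^{1/4}$, and $\varphi\ge-\lambda^{N^{1/4}}$ everywhere. For $n_j\ge\sqrt N$ we have $|\varphi|\le\lambda^{N^{1/4}}$. The increments of $\psi$ are $O(1/((n+1)\ln N))$, so $|\mathcal L\psi(n_j)|\le C/(\alpha_j\ln N)$.

Taylor's formula gives

$$\mathcal L\chi=\chi'\,\frac{z_{j-1}z_{j+1}\gamma_{j-1}}{\alpha_{j-1}}+O\Bigl(\frac{\ln^2N}{N}\Bigr).$$

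When $n_j\le\sqrt N$, the frequency $z_j$ is small and so $\gamma_{j-1}>0$. Hence $\varphi\,\mathcal L\chi\ge-C\ln^2N/N$ everywhere. By (2), the cross term from the joint jump is $O(1/M)$. Stationarity applied to $\chi\varphi$, with (18), therefore yields

$$\langle\chi\lambda^{n_j}\rangle\le\frac{C}{\theta\alpha_j\ln N}+\frac C{N_j}+\frac{C\ln^2N}{\theta N}\to0 .$$

This completes the proof of Theorem 1. ∎

## 7 Discussion

Exploration removes the absorbing states on which the analysis of [5] is based, but it does not always restore the paradox. When inspectors are rare and $\mu$ lies in the window of Theorem 1, the limiting crime rate is $g/p$. Doubling the penalty then halves crime, and the inspectors' cost and reward play no role.

Scarcity of inspectors is thus the condition under which this form of deterrence appears, although it is also the limit in which Ishikawa and Fontanari found the penalty to be irrelevant. The two statements concern different quantities. Theirs concerns which absorbing state is reached from a given initial condition, and ours concerns the average over many successive crime waves.

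The result has a limited scope. The two ends of the window differ by a factor of at most order $\ln N$, and we give no rates of convergence. At moderate population sizes the crossover formulas (7) and (8) may therefore be more informative than the value $g/p$. The proofs use unbiased exploration and imitation proportional to payoff differences. The latter is what turns a larger penalty into a faster decline of crime.

Up to subsequences, two cases are not covered. One is bounded $M$ with $\mu N\to\infty$. The other is the critical scale at which $\mu M\ln M$ tends to a positive constant while $\mu N$ stays bounded. This requires $M$ to be at least of order $N/\ln N$. We expect the closed replicator orbits to carry a positive share of the stationary mass there, and we leave that crossover open.

## Appendix A: Proof of the density bound

We prove Lemma 4 under (9). The idea is that imitation preserves the measure $1/(n_1n_2n_3n_4)$ away from the boundary. This is a discrete counterpart of volume preservation by the bimatrix replicator equations [14]. The ratio of $\pi$ to this measure can then be estimated by running the chain backwards.

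Call a state *interior* if every $n_j\ge1$. On interior states put

$$S_X=\frac1{n_1}+\frac1{n_3}=\frac1{Nx(1-x)},\qquad S_Y=\frac1{n_2}+\frac1{n_4}=\frac1{My(1-y)},\qquad S=S_X+S_Y.$$

We have $4/M\le S\le4$ and $\sum_jz_{j+2}/n_j\ge S/2$.

### A.1 The boundary

For $0<X<N$, the set $\{X'>X,\ Y=0\}$ can be left only by exploration, whose total rate is $2\theta$. The flux into this set is at least $\pi(X,0)\,gNx(1-x)$. Hence $\pi(X,0)\le2\omega(X)/g$. The other three edges are treated in the same way, and the bound is trivial at the corners.

### A.2 Time reversal

Put $f=\pi/(\omega\tilde\omega)$ on interior states and $f=0$ on the boundary. Imitation has five jump directions $e$, namely $(\pm1,0)$, $(0,\pm1)$ and $(1,-1)$. Their rates $q_e$ are $q_3-q_*$, $q_1$, $q_4$, $q_2-q_*$ and $q_*$. By (1) and (2), each ratio $q_e/(n_1n_2n_3n_4)$ is constant along its own direction $e$. Also, imitation never leads from the boundary into the interior.

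Dividing the stationary balance equation at an interior state by $\omega\tilde\omega$ therefore gives

$$\mathcal Rf+Vf+Q=0,\tag{A1}$$

where the terms are as follows.

- The operator $\mathcal R$ generates the *reversed chain*. This chain jumps by $-e$ at rate $q_e$, evaluated at its current state. It also undoes move $j$ at rate $\theta z_{j+2}\,n_j/\max(n_j-1,1)\le2\theta z_{j+2}$, which we call reversed exploration.
- The potential is $V=\theta\sum_{j:\,n_j\ge2}z_{j+2}/(n_j-1)\le2\theta S$.
- The source $Q$ is the inflow by exploration from the boundary, divided by $\omega\tilde\omega$. By Sec. A.1, $Q\le C\sum_j\mathbf 1\{n_j=1\}/\alpha_j$.

Let $\mathbb E$ denote expectation for the reversed chain, and $\tau$ its hitting time of the boundary, which has finite mean. By (A1), $f=\mathbb E\int_0^\tau(Vf+Q)\,dt$. So $f$ is bounded, as required, once we show that for every initial state

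$$2\theta\,\mathbb E\int_0^\tau S\,dt\le\frac12,\qquad \frac1{\alpha_j}\,\mathbb E\int_0^\tau\mathbf 1\{n_j=1\}\,dt\le C\quad(j=1,\dots,4).\tag{A2}$$

### A.3 Energy

Put $w_j=\alpha_jb_{j-1}$ and

$$E=\sum_jw_j(\ln N_j-\ln n_j)-E_*,$$

with the convention $\ln0=-2$. The bounded constant $E_*$ is the minimum of $-w_1\ln(1-x)-w_3\ln x$ over $0<x<1$. Thus $E\ge0$ in the interior.

For $n\ge1$ we have $\ln(n\pm1)-\ln n\le\pm1/n-1/(6n^2)$. In the imitation part of $\mathcal RE$ the first-order terms cancel by (3), and the second-order terms sum to at least $cS$. Reversed exploration contributes at least $-C\theta/N\ge-C\theta\alpha S=-o(S)$. A jump that changes $n_j$ changes the $j$th term of $E$ by at most $2w_j/n_j$. Consequently

$$\mathcal RE\ge cS,\qquad \sum_{\text{jumps}}\text{rate}\times(\text{change of }E)^2\le CS.\tag{A3}$$

### A.4 Outer orbits

**Lemma A.** *For every $\varepsilon>0$ there are numbers $E_0\ge0$, $\kappa$ and $\beta$, depending on $N$, with the following properties for large $N$.*

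1. *$E_0\le\min_jw_j\ln N_j+C$, $\ \beta\le\kappa\le C$, $\ \beta\le\varepsilon\kappa^2$ and $\theta(E_0+\kappa)\le\varepsilon$.*
2. *Jumps from states with $E<E_0+\kappa$ change $E$ by at most $\kappa$.*
3. *From any interior state with $E>E_0$, the expected integral of $S$ up to time $\tau$ or the first time that $E\le E_0$, whichever comes first, is at most $\beta$.*

*Proof.* We distinguish two cases.

*Case $\theta$ bounded away from zero.* By (9), $\alpha\ln M\to0$, so the inspector terms of $E$ vanish uniformly. Take $E_0=\kappa$ to be a small constant.

Where $E<2\kappa$, the frequency $x$ is bounded away from $0$ and $1$, so the jumps of $E$ are $O(\alpha+1/N)$. Where $E>E_0$, the distance $|x-x^*|$ is bounded below, and $x-x^*$ keeps its sign until this region is left. Equation (4) holds for the reversed chain with $-\gamma_j$ in place of $\gamma_j$. Hence (5) holds with the opposite sign, and exploration adds only $O(\theta\alpha)$ to it. The expected time in the region is therefore $O(\alpha\ln M)$, and we may take $\beta\to0$.

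*Case $\theta\to0$.* Take $E_0=\min_jw_j\ln N_j+K$, with a constant $K$ chosen below. Then $\theta E_0\to0$ by (9). We construct a bounded function $B$ with $\mathcal RB\le-cS$ wherever $E>E_0$. This gives property 3 with a constant $\beta$, and a large constant $\kappa$ then gives the other two properties.

We may assume that the minimum in $E_0$ is attained at $j=4$. Indeed, the argument uses only the cyclic form (1) of the rates, the bound (2), and the orders of magnitude of the $N_j$. It is unchanged by the relabelling $j\to j+2$. It is also unchanged by $j\to j\pm1$ when $\alpha$ is bounded below, which is the case if the minimum is attained at $j=1$ or $j=3$.

Consider first

$$B_1=\sum_j\alpha_j\,\frac{z_{j+1}-z_{j-1}}{n_j+1}.$$

Reversed imitation changes $\alpha_j/(n_j+1)$ at the mean rate

$$\frac{z_{j+2}}{n_j+1}\Bigl[b_jz_{j-1}-b_{j+2}z_{j+1}\frac{n_j}{n_j+2}\Bigr].$$

After multiplication by $z_{j+1}-z_{j-1}$, this is at most $z_{j+2}(-c+Cz_{j-1}z_{j+1})/(n_j+1)$. The motion of the factor $z_{j+1}-z_{j-1}$ and the joint jump add at most $C\alpha_jz_{j-1}z_{j+1}/(\alpha_{j+1}n_j)$. Exploration adds $O(\theta S)$ in total. Thus

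$$\mathcal RB_1\le-cS+Cx(1-x)S_Y+Cy(1-y)S_X/\alpha .$$

Let $U=[2\delta,1-2\delta]$. Define $\Gamma=1$ for $x\in U$ and $\Gamma=y(1-y)/\alpha$ otherwise. Outside $U$ we have $x(1-x)\le2\delta$ and $S_X\le2$. Inside $U$ we have $S_Y\le2$ and $S_X/\alpha\le C_\delta$. Fixing $\delta$ small, with $4\delta<x^*<1-4\delta$, we obtain

$$\mathcal RB_1\le-cS/2+C_\delta\Gamma.\tag{A4}$$

Next let $0<\delta'\le h/(2p)$. For $K$ large enough,

$$E>E_0\ \text{ and }\ \delta/2\le x\le1-\delta/2\quad\Longrightarrow\quad1-y\le\delta'.\tag{A5}$$

This is because otherwise the three terms of $E$ with $j\ne4$ are bounded by a constant, while the fourth is at most $w_4\ln M$.

Choose a smooth nonincreasing function $\xi(x)$ that equals $x^*-x$ on $U$ and is constant on $[0,\delta]$ and on $[1-\delta,1]$. Put $B_0=\xi(x)(2-y)$. The first-order part of the reversed imitation drift of $B_0$ is

$$\xi'(x)\,(2-y)\,\frac{x(1-x)(py-g)}{\alpha_1}+\xi(x)\,\frac{y(1-y)(rx-k)}{\alpha_2}.$$

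Where $E>E_0$, both terms are nonpositive, the first because of (A5). Their sum is at most $-c_\delta\Gamma$, with $c_\delta$ independent of $\delta'$.

The second-order term in $x$ and the cross term from the joint jump are at most $C_\delta/M$. They vanish unless $\delta/2\le x\le1-\delta/2$, and there (A5) gives $1/M\le\delta'S$. Exploration adds $O(\theta/M)=o(S)$. Hence, where $E>E_0$,

$$\mathcal RB_0\le-c_\delta\Gamma+\bigl(C_\delta\delta'+o(1)\bigr)S .$$

Take $B=B_1+\Lambda B_0$, with $\Lambda$ large enough to cancel the $\Gamma$ term in (A4). Then take $\delta'$ small, and finally choose $K$. This gives $\mathcal RB\le-cS/4$ where $E>E_0$. ∎

### A.5 Occupation times

For $m\ge0$ let

$$A(m)=\max\ \mathbb E\int_0^\tau S\,\mathbf 1\{E\ge E_0-m\}\,dt,$$

where the maximum is over initial states. Run the reversed chain until $E\ge E_0+\kappa$, and then until $E\le E_0$, stopping at $\tau$ if that comes first.

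By convexity and (A3), the function $\max(E-E_0+m,0)$ has drift at least $cS\,\mathbf 1\{E\ge E_0-m\}$. The first stage therefore contributes at most $C(m+2\kappa)$. The second stage contributes at most $\beta$.

For the second stage to end before $\tau$, the energy must fall by $\kappa$. Its drift is positive, and by (A3) its martingale part over this stage has second moment at most $C\beta$. Such a fall thus has probability at most $C\beta/\kappa^2\le1/2$ when $\varepsilon$ is small. The strong Markov property gives $A(m)\le C(m+2\kappa)+\beta+A(m)/2$, so

$$A(m)\le C(m+\kappa),\tag{A6}$$

with $C$ independent of $\varepsilon$. Taking $m=E_0$ and fixing $\varepsilon$ small proves the first bound in (A2).

If $n_j=n$, then $S\ge1/n$ and $E\ge w_j\ln(N_j/n)-E_*\ge E_0-C(1+\ln n)$. So (A6) gives

$$\mathbb E\int_0^\tau\mathbf 1\{n_j=n\}\,dt\le Cn(1+\ln n).\tag{A7}$$

This proves the second bound in (A2) for $j=1,3$, since then $\alpha_j\ge1/2$.

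For $j=2,4$, choose $\delta_0>0$ such that $q_j\le q_{j+2}/4$ whenever $z_{j-1}\le2\delta_0$. If $n_j=1$ and $z_{j-1}>\delta_0$, the reversed chain hits the boundary at rate at least $q_j\ge c/\alpha_j$. The expected integral of the hitting rate is $1$, so these states contribute at most $C$ to (A2).

For the remaining states, take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\delta_0]$ and to $0$ beyond $2\delta_0$. Reversed imitation changes $2^{-n_j}$ at the mean rate $2^{-n_j}(q_j-q_{j+2}/2)$, which is at most $-2^{-n_j}q_{j+2}/4$ on the support of $\chi(z_{j-1})$. Changes of $X$ and exploration contribute $O(2^{-n_j})$ to the drift of the product. Therefore

$$\mathcal R\bigl[2^{-n_j}\chi(z_{j-1})\bigr]\le-\frac c{\alpha_j}\,\mathbf 1\{n_j=1,\ z_{j-1}\le\delta_0\}+C\,2^{-n_j}.$$

Integrate up to $\tau$. The function on the left is bounded, and by (A7) the last term has expected integral at most $C\sum_n2^{-n}n(1+\ln n)<\infty$. This completes the proof of (A2), and hence of Lemma 4. ∎
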